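# Optimal Scheduling from Clearance Feedback: How Much Over-Scheduling Is Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dispatcher feeds heterogeneous computing nodes, which learn only whether its backlog is zero. This is the feedback behind the average-based additive increase multiplicative decrease (A-AIMD) mechanism. We determine what it can achieve in a fluid model with arbitrary arrivals. The objective is waiting time plus convex service costs, with positive activation prices and finite capacities. The benchmark is the clairvoyant optimum, per request, for a load over-scheduled by a factor $1+\varepsilon$, where $0<\varepsilon\le1$. Suppose that all nodes run one rule, each with only its own cost and private randomness. Then the best worst-case ratio lies between $\varepsilon^{-1/3}$ and $\varepsilon^{-1/3}+3$, and A-AIMD applied to prices attains the upper bound for every decrease factor. For deterministic protocols that know all costs, the best ratio is $\Theta(\sqrt{\ln(2/\varepsilon)})$. Both classes therefore need over-scheduling. One shared, randomly shifted clock removes this need: for arrivals independent of the clock, a decentralised protocol has expected cost at most 9 times the optimum.

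## I. Introduction

A distributed computing system must decide how fast each node takes requests from a common stream. Slow service makes requests wait, and fast service is expensive. The decision is hardest when the load is unpredictable and the nodes exchange little information. AIMD [1] is attractive here because it needs only one broadcast bit.

Vlahakis, Athanasopoulos and McLoone [2] proposed to let this bit announce the clearance of the dispatcher's backlog. They left non-deterministic loads and resource constraints for future work. Ren, Vlahakis, Athanasopoulos and Jungers [3] observed that the resulting A-AIMD mechanism over-schedules. They computed the optimal allocation for a constant arrival rate inflated by an allowable factor $\phi>1$. They then tuned the mechanism to that allocation, using the arrival rate and all node costs. It remained open whether clearance feedback can give near-optimal cost without this knowledge, and whether over-scheduling is really necessary.

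Other guarantees concern different settings. Stochastic AIMD solves static allocation problems in the long-run average [4]. TCP is competitive for flow time when it is given extra resources [5], [6], but that model has no service cost. Randomisation is known to help in probing for bandwidth with binary feedback [7]. Our objective is the fractional flow time plus energy of speed scaling. For arbitrary power functions, Bansal, Chan and Pruhs [8] achieve a ratio of essentially 2 by reading the exact backlog. The algorithms for indivisible jobs on heterogeneous processors [9] and for unknown job sizes [10] also read the queue. The static speeds of [11] require known arrival rates.

In this paper we answer both questions for one dispatcher, fluid requests and convex costs satisfying Assumption 1 below. We compare a protocol with the clairvoyant optimum for the load inflated by $\phi=1+\varepsilon$, divided by $\phi$. The best ratios, in the worst case over systems and over arrivals fixed in advance, are as follows.

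| Information besides the clearance signal | Best ratio | Range |
|---|---|---|
| Own cost and private randomness | between $\varepsilon^{-1/3}$ and $\varepsilon^{-1/3}+3$ | $0<\varepsilon\le1$ |
| All costs, no randomness | $\Theta(\sqrt{\ln(2/\varepsilon)})$ | $0<\varepsilon\le1$ |
| Own cost and a shared random clock | at most $9$ | $\varepsilon\ge0$ |

The lower bounds already hold for the cost functions of [3]. The first row shows that a price form of A-AIMD is optimal in its class up to an additive constant. It also shows that independent random back-off, as used in stochastic AIMD, cannot replace over-scheduling. By the last row, a common random clock can.

We use several known devices: resource augmentation and inflated traffic [12], [13], dual fitting [14], [15], randomly shifted dyadic grids [16], and slow start [17]. Two observations drive the proofs. During a busy period the optimal price falls linearly while the AIMD price rises linearly, so reversing each AIMD cycle in time yields a dual solution. Moreover, the harmful inputs must be timed to the instants at which nodes switch on, and a random clock hides these instants.

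Section II states the problem. Section III treats local protocols, and Section IV treats shared randomness and known costs. Section V evaluates the bounds, and Section VI concludes.

**Notation.** We write $x_+=\max\{x,0\}$, $|S|$ for the Lebesgue measure of $S$, and $g(t^-)$ for a left limit. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## II. Problem Formulation

Requests form a fluid. Their arrivals are a nonzero finite measure $\Lambda$ on $[0,\infty)$ with bounded support, whose atoms are batches. A *schedule* assigns measurable rates $u_i(t)\in[0,\gamma_i^{\max}]$ to nodes $i=1,\dots,n$. With $u=\sum_iu_i$, the backlog must satisfy

$$\delta(t):=\Lambda([0,t])-\int_0^tu(r)\,dr\ge0 .$$

Node $i$ pays $f_i(u_i)$ per unit time. The cost of the schedule is

$$J=D+E,\qquad D=\int_0^\infty\delta\,dt,\qquad E=\sum_i\int_0^\infty f_i(u_i)\,dt .$$

**Assumption 1.** Each $f_i:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $f_i(0)=0$. It is finite near $0$ and infinite beyond $\gamma_i^{\max}<\infty$. Its *activation price* $\theta_i:=f_i'(0^+)$ is positive.

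A node is *standard* if it pays the response time and service cost of [3], with its service rate $\gamma$ chosen optimally:

$$f_i(u)=\inf_{u<\gamma\le\gamma_i^{\max}}u\Big(\frac1{\gamma-u}+K(a_i\gamma^{b_i}+c_i\gamma+d_i)\Big).\tag{1}$$

Here $K,a_i,c_i,d_i>0$ and $b_i>1$. With $r=u/\gamma$, the expression becomes $r/(1-r)+K(a_iu^{b_i+1}/r^{b_i}+c_iu^2/r+d_iu)$. This is jointly convex in $(u,r)$, and the constraints are linear, so $f_i$ is convex. It tends to $0$ at $0$ and to $\infty$ at $\gamma_i^{\max}$, and $\theta_i\ge Kd_i$. Hence standard nodes satisfy Assumption 1.

### A. Aggregate Cost and Over-Scheduling

Let $f(u)=\min\{\sum_if_i(u_i):\sum_iu_i=u\}$ and $\Gamma=\sup\{u:f(u)<\infty\}$. By convexity,

$$f(u)=\int_0^u\theta(v)\,dv\qquad(0\le u\le\Gamma),$$

where the left derivative $\theta$ is nondecreasing and at least $\theta_{\min}:=\min_i\theta_i$. We call $v\in(0,\Gamma)$ a *unit* of capacity with price $\theta(v)$.

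The *supply* $S_i(p)$ of node $i$ at price $p\ge0$ is the largest maximiser of $pu-f_i(u)$. The total supply satisfies

$$S(p):=\sum_iS_i(p)=|\{v:\theta(v)\le p\}|,\qquad\sum_if_i(S_i(p))=f(S(p)).$$

For a constant arrival rate $\lambda$, the optimisation problem of [3] amounts to computing $f(\phi\lambda)$. We use its dynamic version. Let $\mathrm{OPT}(\Lambda)$ be the infimum of $J$ over all schedules, and for $\phi=1+\varepsilon\ge1$ put

$$V_\phi(\Lambda)=\phi^{-1}\,\mathrm{OPT}(\phi\Lambda).$$

Equivalently, $V_\phi$ is the infimum of

$$J^*=D^*+E^*,\qquad D^*=\int\delta^*dt,\qquad E^*=\phi^{-1}\int f(\phi u^*)\,dt,$$

over schedules $(u^*,\delta^*)$ for $\Lambda$ with $J^*<\infty$. We call these *reference schedules*. A protocol may thus load each node $\phi$ times as heavily as the reference, at the same cost per request. The capacities $\gamma_i^{\max}$ are never exceeded. We do not impose the cap $u\le\phi\lambda$ of [3], since general arrivals have no rate $\lambda$. By convexity, $V_\phi$ is nondecreasing in $\phi$.

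### B. Clearance Protocols

The dispatcher broadcasts a signal whenever its backlog is zero or reaches zero, and sends nothing else. A *protocol* chooses the rates from $\phi$, the time and these signals. We distinguish three classes.

- In a *local* protocol, all nodes run the same rule. Its only other inputs are the node's own cost and random bits that are independent across nodes.
- A *cost-aware* protocol is deterministic and knows $n$ and all the $f_i$.
- A *shared* protocol is local, except that all nodes also see one common random variable.

The *ratio* of a protocol is the supremum of $\mathbb E[J]/V_\phi(\Lambda)$ over all systems satisfying Assumption 1 and all $\Lambda$ fixed in advance. It is at least 1, because a small batch $x$ on one node has $J\ge\theta_1x$ and $V_\phi=\theta_1x+o(x)$.

**Problem 1.** For each class, determine how the best ratio depends on $\phi$, and decide whether it is finite at $\phi=1$.

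## III. Optimal Local Scheduling

### A. Price-Based A-AIMD Mechanism

Fix $\tau>0$ and $\beta\in[0,1)$. Each node keeps a copy of a price $p$, initially zero. While there is a backlog,

$$u_i(t)=S_i(p(t)),\qquad\dot p=1/\tau.\tag{2}$$

A cycle ends at the first later time $t$ with $\delta(t^-)=0$, and $p$ is then multiplied by $\beta$. If no backlog can form at the new price, the signal and the decrease repeat at the same instant. Thus the next cycle starts from $\beta^kp$, where $k\ge1$ is the least integer giving a cycle of positive length. If arrivals continue, such a $k$ exists, because $S(p)=0$ for $p<\theta_{\min}$. Otherwise $p=0$ until arrivals resume. For $\beta=0$, the price is simply the age of the busy period divided by $\tau$.

Write the cycles as $I_j=[s_j,T_j)$, with initial price $l_j$ and peak $h_j=l_j+|I_j|/\tau$. Then $l_{j+1}\le\beta h_j$, and $l_j=0$ in the first cycle and after an idle gap. Each cycle serves something, so $h_j\ge\theta_{\min}$. Summing $h_j\le\beta h_{j-1}+|I_j|/\tau$ shows that at most $t/(\tau(1-\beta)\theta_{\min})$ cycles end by time $t$. The mechanism therefore serves $\Lambda$ in finitely many cycles.

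We first record a form of weak duality.

**Proposition 1.** Let $q\ge0$ be bounded with bounded support, and let $t+q(t)$ be nondecreasing. Then

$$V_\phi(\Lambda)\ge\int q\,d\Lambda-\frac1\phi\int_0^\Gamma\!\!\int_0^\infty(q(t)-\theta(v))_+\,dt\,dv .$$

*Proof.* A reference schedule serves every request, say in order of arrival. A request that arrives at $r$ and is served at $t$ satisfies $q(r)\le q(t)+(t-r)$. Integrating over requests gives $\int q\,d\Lambda\le\int qu^*dt+D^*$. Finally, $q\,\phi u^*\le f(\phi u^*)+\int(q-\theta(v))_+dv$. ∎

**Theorem 1.** Let Assumption 1 hold, and let $\tau\ge2$ satisfy

$$\varepsilon(\tau-1)(\tau+2)^2\ge1.\tag{3}$$

For every $\beta\in[0,1)$ and every $\Lambda$, mechanism (2) satisfies $J\le(\tau+2)V_\phi(\Lambda)$. In particular, for $0<\varepsilon\le1$, the choice $\tau=1+\varepsilon^{-1/3}$ gives ratio at most $\varepsilon^{-1/3}+3$.

*Proof.* Put $\rho=\tau+2$. On $I_j$ define

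$$q^-(t)=\frac{h_j+T_j-t}{\rho},\qquad q^+(t)=l_j+\frac{h_j-l_j+T_j-t}{\rho},$$

and let both vanish outside the cycles. With $\max\varnothing=-\infty$, set

$$q_1(t)=\max_{j:\,T_j\le t}\{h_j/\rho-(t-T_j)\},\qquad q_2(t)=\inf_{r\ge t}\{q^+(r)+r-t\},$$

$$\hat q=\max\{q^-,q_2\},\qquad q=\max\{\hat q,q_1\}.$$

Then $q^-\le\hat q\le q^+$. Since $\max\{q^-,q_1\}(t)=\sup_{r\le t}\{q^-(r)-(t-r)\}$, the function $q$ meets the conditions of Proposition 1.

On each cycle, $q$ is continuous and piecewise linear, with slopes $-1/\rho$ or $-1$. As $\delta(s_j^-)=\delta(T_j^-)=0$, integration by parts gives

$$\int q\,d\Lambda=\sum_j\int_{I_j}(qu-\dot q\,\delta)\,dt\ge\int qu\,dt+D/\rho .$$

Up to a null set, a unit of price $\theta$ works on $O=\{t:p(t)>\theta\}$. It contributes $\int_Oq\,dt$ to $\int qu\,dt$ and $\theta|O|$ to $E$. By Proposition 1, it suffices to show that for every $\theta>0$,

$$\phi\int_O(q-\theta/\rho)\,dt\ge\int_0^\infty(q-\theta)_+\,dt.\tag{4}$$

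*Step 1.* We show, cycle by cycle, that

$$\int_O(\hat q-\theta/\rho)\,dt\ge M:=\int_0^\infty(\hat q-\theta)_+\,dt.\tag{5}$$

If $\theta\le l_j$, almost all of $I_j$ lies in $O$. There $\hat q\ge h_j/\rho\ge\theta/\rho$, so the inequality holds pointwise.

If $\theta>l_j$, put $g=(h_j-\theta)_+$. Then $O\cap I_j$ is the final part of $I_j$ of length $\tau g$, and

$$\int_{O\cap I_j}(q^--\theta/\rho)\,dt=\frac{\tau g^2+\tau^2g^2/2}{\rho}=\frac{\tau g^2}2 .$$

On $I_j$, the function $q^+$ runs linearly from $h_j-(h_j-l_j)/\rho$ to $l_j+(h_j-l_j)/\rho$. Its range is concentric with the range of $p$ and contained in it. By convexity,

$$\int_{I_j}(q^+-\theta)_+dt\le\int_{I_j}(p-\theta)_+dt=\tau g^2/2 .$$

Since $q^-\le\hat q\le q^+$, this proves (5).

*Step 2.* We pass from $\hat q$ to $q$. On $O$, this adds at least as much to the left side of (4) as to the right side.

For a connected component $Q$ of $O$, let $e_Q$ be its right endpoint and let $H_Q=\sup_Qp$. Suppose that $t\notin O$ and $q_1(t)>\theta$. The cycle $j$ attaining $q_1(t)$ has $h_j>\theta$, so its final part lies in some component $Q$. Then $h_j\le H_Q$ and $T_j\le e_Q\le t$, whence $q_1(t)\le H_Q/\rho-(t-e_Q)$. Outside $O$, the right side of (4) therefore grows by at most

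$$X:=\frac12\sum_Q(H_Q/\rho-\theta)_+^2 .$$

In view of (5), it remains to prove that $X\le\varepsilon M$.

*Step 3.* Fix $Q$ with $H:=H_Q>\rho\theta$. Number the cycles that meet $Q$ as $1,\dots,m$, stopping at one with peak $H$. They follow each other without gaps, and $l_1\le\theta$. For $0\le j\le m$ put

$$z_j=\min\{l_{j+1},\dots,l_m,H\}.$$

This sequence is nondecreasing, with $z_0\le\theta$ and $z_m=H$.

Whenever $z_{j-1}<z_j$, we have $l_j=z_{j-1}$ and $h_j\ge z_j$. On the final part of such a cycle of length $\tau(z_j-z_{j-1})$, define

$$w(t)=z_{j-1}+\frac{z_j-z_{j-1}+T_j-t}{\rho}.$$

The mean of $w$ on this piece is $(z_{j-1}+z_j)/2$, and $w\le\min\{q^+,z_j\}$. Also, $q^+(r)+r$ increases within cycle $j$, and $q^+\ge z_j$ on cycles $j+1,\dots,m$. Hence

$$\hat q(t)\ge q_2(t)\ge\min\{w(t),T_m-t\}\ge w(t)-\big(H-(T_m-t)\big)_+ .$$

We integrate $\hat q-\theta$ over all these pieces. The contribution of cycles $1,\dots,m$ to $M$ is at least

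$$\tau\,\frac{H^2-z_0^2}2-\tau\theta(H-z_0)-\frac{H^2}2\ \ge\ \frac{\tau-1}2H^2-\tau\theta H\ \ge\ \frac{\tau-1}2H^2(1-y),$$

where $y=\rho\theta/H\in(0,1)$. The last step uses $2\tau\le(\tau-1)\rho$, which holds for $\tau\ge2$.

The contribution of $Q$ to $X$ is $H^2(1-y)^2/(2\rho^2)$. By (3), this is at most $\varepsilon$ times the bound just obtained. Different components meet different cycles, so $X\le\varepsilon M$. ∎

The mechanism uses neither $n$, nor the arrival rate, nor another node's cost. We now show that no local protocol can improve its ratio by more than 3.

### B. Necessity of Over-Scheduling

Suppose that a batch arrives at time $0$. Until the backlog first returns to zero, the nodes observe nothing, so their rates do not depend on $\Lambda$. We call these rates the *silent response*. It is defined for all $t\ge0$, since a large batch postpones clearance as long as we wish.

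We also need a *cheap node*. For each $\eta>0$ there are $N>0$ and a standard node with

$$\gamma_0^{\max}=(\phi+\eta)N,\qquad f_0(u)\le\eta u\quad\text{for }u\le\phi N.\tag{6}$$

Indeed, take $N=2/\eta^2$, use $\gamma=\gamma_0^{\max}$ in (1), and choose $a_0,c_0,d_0$ small.

**Theorem 2.** For every $\varepsilon>0$, every local protocol has ratio at least $\varepsilon^{-1/3}$, even on systems of standard nodes.

*Proof.* Let the ratio on such systems be $\rho<\infty$. Fix a standard node with activation price $\theta$, and call its copies *dear*. Let $Y(t)$ be the random amount that one copy serves by time $t$ in its silent response. Put

$$t_0=\inf\{t:\mathbb P(Y(t)>0)>0\}.$$

This time is finite, since otherwise the node alone would never serve a batch. By continuity, $Y(t_0)=0$ almost surely.

Fix $x,\eta>0$, and put $\varepsilon'=\varepsilon+\eta$ and $x'=x+(1+\varepsilon')\eta$. Take one cheap node (6) and $m$ dear nodes. The arrivals consist of a batch $N(\varepsilon't_0+\eta)$ at time $0$, a stream of rate $N$ on $[0,t_0]$, and a batch $Nx'$ at time $t_0$.

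Before $t_0$ only the cheap node works, at rate at most $(1+\varepsilon')N$. Hence $\delta(t)\ge N(\varepsilon'(t_0-t)+\eta)$ there. On $[t_0,t_0+\eta]$, no clearance can occur until the dear nodes have served $Nx$. Their silent amounts $Y(t_0+\eta)$ are independent, identically distributed and not almost surely zero. For large $m$, their sum exceeds $Nx$ with probability at least $1-\eta$. Therefore

$$\mathbb E[J]\ge N\big(\varepsilon't_0^2/2+(1-\eta)\theta x\big).$$

The reference schedule spreads the first batch evenly over the dear nodes and over $[0,\eta]$. For large $m$, this costs at most $\theta+2\eta$ per request, waiting included. The cheap node serves everything else at rate $N$. Thus

$$V_\phi\le N\big((\theta+2\eta)(\varepsilon't_0+\eta)+x'^2/2+\eta(t_0+x')\big).$$

Dividing by $N$ and letting $\eta\to0$ gives

$$\varepsilon t_0^2/2+\theta x\le\rho\,(\theta\varepsilon t_0+x^2/2).$$

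With $x=\theta/\rho$, this becomes

$$\frac{\theta^2}{2\rho}\le\varepsilon\Big(\rho\theta t_0-\frac{t_0^2}2\Big)\le\frac{\varepsilon\rho^2\theta^2}2 .$$

Hence $\rho^3\ge1/\varepsilon$. ∎

Since $V_\phi\ge V_1$ for all $\phi>1$, no local protocol has a finite ratio without over-scheduling.

### C. Tuning of the Decrease Factor

Theorem 1 leaves $\beta$ free. This freedom can be used to approach the static optimum without knowing the load.

**Proposition 2.** Let Assumption 1 hold and let $\beta\in(0,1)$. If requests arrive forever at a constant rate $\lambda\in(0,\Gamma)$, the long-run average cost of (2) is at most

$$\Big(1+(\tau+1)\frac{1-\beta}\beta\Big)f(\lambda).$$

*Proof.* Let $p_\lambda=\min\{p:S(p)\ge\lambda\}$. A cycle can start from a price $l$ exactly when $l<p_\lambda$, and its peak is at least $p_\lambda$. So every cycle after the first has $l\ge\beta p_\lambda$. The backlog grows only while $p<p_\lambda$, and $f(\lambda)\ge l(\lambda-S(l))$. Therefore

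$$\delta\le\tau(p_\lambda-l)(\lambda-S(l))\le\tau\frac{1-\beta}\beta f(\lambda).$$

By the definition of supply, $f(S(p))\le f(\lambda)+p(S(p)-\lambda)=f(\lambda)-p\dot\delta$. Over a cycle, $-\int p\dot\delta\,dt=\tau^{-1}\int\delta\,dt$. Adding the waiting cost gives the claim. ∎

## IV. Scheduling with Shared Information

The protocols of this section restart from zero after each clearance. Within a cycle we measure time from its start and denote its length by $T$. Unit $v$ works from an age $\sigma(v)$ until the cycle ends, where $\sigma$ is nondecreasing. The total rate is split optimally among the nodes. Both protocols have $\sigma\ge\theta_{\min}/2$, so there are finitely many cycles.

**Proposition 3.** Suppose that $\sigma(v)\le\mu\theta(v)$ for all $v$. Let $(u^*,\delta^*)$ be a reference schedule for $\Lambda$, or for its restriction to the cycle. Let $E^*(t)$ be its service cost during the ages $[0,t]$. Then

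$$\int_0^T\delta\,dt\le\int_0^T\delta^*dt+\mu E^*(T).\tag{7}$$

Moreover, for $\kappa>0$ and $0<t<T$,

$$R(t):=\int_0^\Gamma\min\Big\{(t-\sigma(v))_+,\ \kappa\theta(v)+\frac{\varepsilon t}\phi\Big\}dv\le\delta^*(t)+\phi(\mu+\kappa)\frac{E^*(t)}t.\tag{8}$$

*Proof.* Let $N_v(t)=\phi^{-1}|\{r\in[0,t]:\phi u^*(r)>v\}|$. Then $\int N_v(t)\,dv=\int_0^tu^*dr$ and $\int\theta(v)N_v(t)\,dv=E^*(t)$. The protocol enters the cycle with no backlog, so

$$0\le\delta(t)\le\delta^*(t)+\int\big(N_v(t)-(t-\sigma(v))_+\big)dv.\tag{9}$$

Since $N_v(t)\le\min\{t,N_v(T)\}$, the integral over $[0,T]$ of the last integrand is at most $\sigma(v)N_v(T)$. This gives (7).

For (8), consider

$$(t-\sigma(v))_+-N+\phi(\mu+\kappa)\theta(v)N/t$$

as an affine function of $N\in[0,t/\phi]$. At $N=0$ it equals $(t-\sigma(v))_+$. At $N=t/\phi$ it is at least $\kappa\theta(v)+\varepsilon t/\phi$. It therefore dominates the integrand of $R(t)$. Put $N=N_v(t)$, integrate over $v$ and use (9). ∎

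### A. A Shared Random Clock

Let $\omega$ be uniform on $[0,1)$, and let $\xi_0,\xi_1,\dots$ be fair bits, all independent. The clock consists of the grids

$$G_k=\omega+\sum_{0\le j<k}\xi_j2^j+2^k\mathbb Z,\qquad k\in\mathbb Z.$$

They satisfy $G_{k+1}\subset G_k$. Also, $G_k$ meets a fixed interval of length $x$ with probability at most $x/2^k$.

In a cycle starting at time $s$, let $t_k$ be the point of $G_k$ in $[s+2^k,s+2^{k+1})$. Until the next clearance, each node sets

$$u_i(t)=S_i(2^{k+1})\qquad\text{for }t\in[t_k,t_{k+1}).\tag{10}$$

In words, the price is twice the length of the longest clock interval that has elapsed entirely within the current busy period.

**Theorem 3.** Under Assumption 1, protocol (10) satisfies $\mathbb E[J]\le9\,\mathrm{OPT}(\Lambda)$ for every $\Lambda$ fixed independently of the clock.

*Proof.* Take $\phi=1$ and fix a reference schedule for $\Lambda$, which does not depend on the clock. A unit with price in $(2^k,2^{k+1}]$ starts at $t_k$, so

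$$\theta(v)/2\le\sigma(v)\le2\theta(v).$$

We apply Proposition 3 with $\mu=2$ and $\kappa=1/2$. Summing (7) over the cycles gives $D\le D^*+2E^*$. We split the service cost according to whether $R\ge4\delta^*$.

First consider an age $t$ with $R(t)\ge4\delta^*(t)$. Then (8) gives $tR(t)\le\frac{10}3E^*(t)$. For a working unit, both $t-\sigma(v)$ and $\theta(v)/2$ are at most $t$. Hence the service cost of the cycle up to age $t$ is

$$\int\theta(v)(t-\sigma(v))_+dv\le2tR(t)\le\tfrac{20}3E^*(T).$$

Take the supremum over such ages and sum over the cycles. The service cost at all times with $R\ge4\delta^*$ is at most $\frac{20}3E^*$.

Now let $t$ denote absolute time, with $R=0$ outside the cycles. We claim that for fixed $t$ and $y\ge0$,

$$\mathbb E\big[f(u(t))\mathbf 1\{R(t)\le y\}\big]\le2y.\tag{11}$$

Put $F_k=f(S(2^{k+1}))$. If every $F_k\le2y$, the claim is clear. Otherwise let $m$ be the least index with $F_m>2y$. It exists because $F_k=0$ for very negative $k$.

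Say that the level is $k$ if $t\in[t_k,t_{k+1})$ in the current cycle, so that $f(u(t))=F_k$. Nesting gives $t_{j+1}-t_j\ge2^j$. Thus every unit started at an earlier level has worked for at least half its price, and

$$2R(t)\ge F_{k-1}+(F_k-F_{k-1})\min\{1,(t-t_k)/2^k\}.$$

On the event $R(t)\le y$, levels above $m$ are impossible. Levels below $m$ cost at most $F_{m-1}$. Level $m$ requires

$$t-t_m\le2^mz,\qquad z:=\frac{2y-F_{m-1}}{F_m-F_{m-1}}<1.$$

In that case $G_m$ meets the fixed interval $[t-2^mz,t]$, which has probability at most $z$. The expectation in (11) is therefore at most $F_{m-1}+z(F_m-F_{m-1})=2y$.

Apply (11) with the deterministic value $y=4\delta^*(t)$ and integrate over $t$. The remaining service cost has expectation at most $8D^*$. Altogether,

$$\mathbb E[J]\le9D^*+\tfrac{26}3E^*\le9J^*.$$

Taking the infimum over reference schedules completes the proof. ∎

Thus the exact backlog used in [8] can be replaced by the clearance signal at the loss of a constant factor. By Theorem 2, the randomness must be common. Giving each node its own independent clock would yield an unbounded ratio.

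### B. Deterministic Scheduling with Known Costs

A protocol that knows all costs can introduce expensive capacity gradually, relative to the cheaper capacity already at work. This greatly reduces the need for over-scheduling, but does not remove it.

**Theorem 4.** For $0<\varepsilon\le1$, the best ratio of a cost-aware protocol is $\Theta(\sqrt{\ln(2/\varepsilon)})$. The lower bound holds on systems of standard nodes.

*Proof.* We begin with the lower bound. Let the ratio be $\rho\in[1,\infty)$, and put $t_1=7\rho$ and $Z=2(3t_1+1)$. Take a cheap node (6) with $\eta=\varepsilon$, and measure amounts and costs in multiples of $N$. Add standard dear nodes with activation price 1. Take so many that the reference can send them any total rate up to $Z$ at a service cost of at most 2 per request. Let $y(t)$ be the total amount they serve by time $t$ in the silent response.

A single batch $Z$ has $V_\phi\le3Z$. If $y(t_1)\le1$, the protocol keeps a backlog of at least $Z/2$ until $t_1$, at a cost exceeding $3\rho Z$. Hence $y(t_1)>1$.

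Next fix $t\le t_1$ and $\zeta>0$. Let $\Lambda([0,r])=\zeta+(1+2\varepsilon)r+y(r)$ for $r\le t$, with no later arrivals. The protocol sees no clearance before $t$ and pays at least $y(t)$. The reference sends rate $2\varepsilon$ to the dear nodes until $t$, and runs the cheap node at rate 1 until all requests are served. Letting $\zeta\to0$ gives

$$y(t)\le\rho\Big(5\varepsilon t+\varepsilon y(t)+\int_0^ty\,dr+\frac{y(t)^2}2\Big).$$

Suppose that $\varepsilon\rho\le1/4$. As long as $y(t)\le1/(2\rho)$, we get $y(t)\le2\rho(5\varepsilon t+\int_0^ty\,dr)$. Gronwall's inequality then yields $y(t)\le5\varepsilon e^{2\rho t}$. Since $y$ reaches $1/(2\rho)$ before $t_1$,

$$2/\varepsilon\le20\rho\,e^{14\rho^2}\le e^{17\rho^2}.$$

This also holds if $\varepsilon\rho>1/4$. Hence $\rho^2\ge\ln(2/\varepsilon)/17$.

For the upper bound, put $L=\ln(1+1/\varepsilon)$, $\tau=2\sqrt{L+1}$ and $U_k=S(2^k)$. For $v\in(U_{k-1},U_k]$, define

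$$\sigma(v)=2^k\Big[\tau+\frac1\tau\ln\Big(1+\frac{\min\{v/U_{k-1}-1,\,1\}}\varepsilon\Big)\Big],$$

where the minimum is 1 if $U_{k-1}=0$. Then $\tau2^k\le\sigma(v)\le\frac54\tau2^k$. So $\sigma$ is nondecreasing, and Proposition 3 applies with $\mu=5\tau/2$.

Split a reference schedule according to the cycle in which each request arrives. Since $f$ is superadditive, the costs of the parts sum to at most the cost of the whole. It therefore suffices to bound the cost of one cycle by $O(\tau J^*)$, where $J^*=D^*+E^*$ is now the full cost of the corresponding part. For the waiting cost, this follows from (7).

Choose $P=2^k$ with $\tau P\le T<2\tau P$, and put

$$U=U_{k-1},\quad\Delta=P/\tau,\quad B=\tau f(U)+\varepsilon\Delta U,\quad W(t)=\int_U^{U_k}(t-\sigma(v))_+dv .$$

Units above $U_k$ do not work in this cycle. Its service cost is thus at most

$$Tf(U)+PW(T)\le2PB+PW(T).\tag{12}$$

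We use (8) with $\kappa=2\tau$ and $t\in[T-\Delta,T)$, so that $t\ge3\tau P/4$. A unit $v\le U$ has $t-\sigma(v)\ge\tau P/8$ and $\theta(v)\le P/2$. It contributes at least $\max\{\tau\theta(v),\varepsilon\Delta\}/4$ to $R(t)$. A unit in $(U,U_k]$ has $\kappa\theta(v)\ge\tau P\ge t-\sigma(v)$, and contributes $(t-\sigma(v))_+$. Therefore

$$B/8+W(t)\le\delta^*(t)+12E^*/P.\tag{13}$$

Averaging over $t$ shows that $PB$ and $PW(T-\Delta)$ are $O(\tau J^*)$. By (12), only $PW(T)$ remains to be bounded.

Suppose first that $U_k\le2U$ or $T\le\tau P+L\Delta$. For $t<T$, the rate $x=\dot W$ satisfies

$$x(t)+\varepsilon U=\min\{U_k-U+\varepsilon U,\ \varepsilon Ue^{(t-\tau P)_+/\Delta}\}.$$

Hence $x(T^-)\le e^2(x(T-2\Delta)+\varepsilon U)$. As $x$ is nondecreasing, $\Delta\,x(T-2\Delta)\le W(T-\Delta)$. It follows that

$$W(T)\le W(T-\Delta)+\Delta\,x(T^-)\le(1+e^2)W(T-\Delta)+e^2B,$$

as required.

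Otherwise the exponential ramp has been completed, and

$$W(T)\ge\int_0^{L\Delta}\varepsilon U(e^{r/\Delta}-1)\,dr=\Delta U(1-\varepsilon L)\ge\Delta U/4,$$

because $\varepsilon L\le\ln2$. The reference pays at least $P/2$ per request served in excess of rate $U$. Letting $t\uparrow T$ in (13), we obtain for $r\ge0$

$$\delta^*(T+r)\ge\delta^*(T^-)-Ur-2E^*/P\ge W(T)-Ur-14E^*/P .$$

Averaging over $r\in[0,\Delta/4]$ gives $4D^*/\Delta\ge W(T)/2-14E^*/P$. Thus $PW(T)=O(\tau J^*)$ in this case too. Finally, $\tau=O(\sqrt{\ln(2/\varepsilon)})$. ∎

In particular, no deterministic clearance protocol has a finite ratio at $\phi=1$, even with complete knowledge of the system.

## V. Numerical Results

The table evaluates Theorems 1 and 2, using the least $\tau\ge2$ that satisfies (3). The entries are bounds on the best local ratio, rounded outwards.

| $\varepsilon=\phi-1$ | $0.4$ | $1/16$ | $10^{-2}$ | $10^{-3}$ | $10^{-6}$ |
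|---|---|---|---|---|---|
| Lower bound for all local protocols | 1.35 | 2.51 | 4.64 | 10 | 100 |
| Upper bound for mechanism (2) | 4 | 4 | 5.89 | 11.11 | 101.02 |

The three-node example of [3] has $\phi=1.4$. With $\tau=2$ and $\beta=0.99$, mechanism (2) costs at most $4V_\phi(\Lambda)$ for every $\Lambda$. By Proposition 2, the same parameters give a long-run cost within 3.1% of the static optimum $f(\lambda)$ at every constant load below capacity.

## VI. Conclusion

We determined how much over-scheduling clearance feedback needs in the single-dispatcher fluid model, under Assumption 1 and for $1<\phi\le2$. The best local ratio is $(\phi-1)^{-1/3}$ up to an additive 3, and price-based A-AIMD attains this bound. Deterministic protocols that know all costs have best ratio of order $\sqrt{\ln(2/(\phi-1))}$. A shared random clock gives ratio at most 9 without over-scheduling. The best constant for shared protocols and the effect of delayed signals remain open.

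## References

[1] D.-M. Chiu and R. Jain, "Analysis of the increase and decrease algorithms for congestion avoidance in computer networks," *Computer Networks and ISDN Systems*, 1989.

[2] E. Vlahakis, N. Athanasopoulos and S. McLoone, "AIMD scheduling and resource allocation in distributed computing systems," arXiv:2109.02589, 2021.

[3] W. Ren, E. Vlahakis, N. Athanasopoulos and R. M. Jungers, "Optimal resource scheduling and allocation under allowable over-scheduling," arXiv:2204.00038, 2022.

[4] F. Wirth, S. Stüdli, J. Y. Yu, M. Corless and R. Shorten, "Nonhomogeneous place-dependent Markov chains, unsynchronised AIMD, and network utility maximization," arXiv:1404.5064, 2014.

[5] J. Edmonds, S. Datta and P. Dymond, "TCP is competitive against a limited adversary," *SPAA*, 2003.

[6] J. Edmonds, "On the competitiveness of AIMD-TCP within a general network," *Theoretical Computer Science*, 2012.

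[7] S. Arora and B. Brinkman, "A randomized online algorithm for bandwidth utilization," *SODA*, 2002.

[8] N. Bansal, H.-L. Chan and K. Pruhs, "Speed scaling with an arbitrary power function," *SODA*, 2009.

[9] A. Gupta, R. Krishnaswamy and K. Pruhs, "Scalably scheduling power-heterogeneous processors," arXiv:1105.3748, 2011.

[10] H.-L. Chan, J. Edmonds, T.-W. Lam, L.-K. Lee, A. Marchetti-Spaccamela and K. Pruhs, "Nonclairvoyant speed scaling for flow and energy," arXiv:0902.1260, 2009.

[11] Y. Khanna, "Stochastic network speed scaling with competitive ratios independent of the network," arXiv:2610.03848, 2026.

[12] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *Journal of the ACM*, 2000.

[13] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *Journal of the ACM*, 2002.

[14] S. Anand, N. Garg and A. Kumar, "Resource augmentation for weighted flow-time explained by dual fitting," *SODA*, 2012.

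[15] N. R. Devanur and Z. Huang, "Primal dual gives almost optimal energy efficient online algorithms," *SODA*, 2014.

[16] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *Journal of the ACM*, 1998.

[17] V. Jacobson, "Congestion avoidance and control," *SIGCOMM*, 1988.
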